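# Continuous-Time Approximate Dynamic Programming in Polynomial Time via Self-Generated Demonstrations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that a good basis for the optimal value function is enough to solve nonlinear control-affine regulation problems in polynomial time, provided that the plant or a simulator can be evaluated at chosen states. No expert demonstrations, stabilizing initial policy, persistence of excitation or rank condition are assumed. The critic generates its own demonstrations: it finds states where it already knows the optimal action almost exactly, yet where the Bellman equation must reveal something new. With $n$ states and $l$ basis functions, $n+O(l\log(nlL/\varepsilon))$ evaluations of the plant give relative accuracy $\varepsilon$, where $L$ bounds the regularity of the problem. The computation is polynomial in all dimensions, $L$ and $1/\varepsilon$, and inverse-polynomial approximation and measurement errors are tolerated. The resulting hybrid actor-critic controller regulates the plant exponentially, at a cost within a factor $1/(1-\varepsilon^2)$ of the optimum from the first trajectory on. If data can only be gathered along trajectories, the same problem is NP-hard.

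## 1. Introduction

Approximate dynamic programming (ADP) is meant to avoid the curse of dimensionality. The optimal value function is represented by a few basis functions, and their weights are learned from the Hamilton-Jacobi-Bellman (HJB) equation. For this to succeed, it must be possible to find the weights efficiently whenever they exist.

Existing guarantees assume more than their existence. Policy iteration starts from a stabilizing law and must also approximate the values of intermediate policies [2]. Online actor-critic and value-iteration methods assume persistence of excitation [3, 6]. Concurrent learning [4] and Bellman error extrapolation [5] assume a rank condition on selected data. Convex formulations need exploration conditions even to be bounded [7, 8]. Power series [9] and sums of squares [10] rely on special function classes. Ochoa and Poveda [1] obtain a convex and accelerated critic by assuming recorded data with two properties:

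- the inputs are *demonstrations* $u^*(x_k)$ of the unknown optimal law, and
- the resulting regressors are *sufficiently rich*.

In this paper we ask whether a learner can produce such data by itself. Discrete-time results suggest that it cannot. With linearly parameterized optimal values, planning can take exponentially many simulator calls [11] and is NP-hard even with few actions [12], while a few expert queries restore efficiency [13]. Efficient methods for deterministic systems assume a parameterized action-value function and an enumerable set of actions [14].

For continuous-time control-affine plants, we show that it can. An error in a demonstration enters the Bellman equation only to second order. Hence, where the critic is slightly uncertain, its own actor can replace the expert. Our main step is a search that finds, in polynomial time, such a state at which the regressor is also guaranteed to be informative. To our knowledge, this gives the first polynomial-time guarantee for nonlinear continuous-time ADP with a general smooth basis that only has to represent the optimal value function. We also prove that off-trajectory evaluation, advocated in [5], cannot be dispensed with unless $\mathrm{NP}=\mathrm{RP}$.

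Several ingredients come from earlier work. Solving the HJB equation outward from the Riccati solution goes back to [9, 15], and a Riccati constraint on the critic appears in [16]. Confidence ellipsoids and determinant counting are standard in learning theory [17, 18]. The first step of our search is the edge tracking used in computational dynamics [19]. The hardness example follows [12] in encoding a satisfying assignment in the optimal weights.

Section 2 fixes notation and Section 3 states the problem. Section 4 presents the critic and Section 5 the closed-loop system. Section 6 gives the hardness example. The proofs are in the Appendices.

## 2. Preliminaries

**Notation.** We write $|\cdot|$ for the Euclidean and induced norms, $|\cdot|_F$ for the Frobenius norm, $\mathbb B$ for the closed unit ball, and $e_i$ for the coordinate vectors.

**Hybrid dynamical systems.** A hybrid system flows by a differential equation on a set $C$ and jumps by an update rule on a set $D$. Solutions are indexed by time $t$ and the number of jumps $j$; see [20].

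**Computation.** Our upper bounds count operations in real arithmetic. They also count evaluations of the known functions (the input matrix, the basis and its first two derivatives) and calls to standard routines: symmetric eigendecomposition, convex quadratic minimization over a ball, and one algebraic Riccati equation.

## 3. Problem Statement

Consider the plant and cost
$$\dot x=f(x)+g(x)u,\qquad J=\int_0^\infty r(x,u)\,dt,\qquad r(x,u)=|x|^2+|u|^2, \tag{1}$$
with $x\in\mathbb R^n$, $u\in\mathbb R^m$, and $f,g$ locally Lipschitz. Other positive definite quadratic costs reduce to this one by linear changes of variables. Let $V^*$ be the optimal value function over stabilizing feedback laws. As usual in ADP, we suppose that $V^*$ is $C^1$ and solves the HJB equation. With $u^*=-\frac12g^\top\nabla V^*$, that equation is equivalent to
$$\nabla V^*(x)^\top\big(f(x)+g(x)u\big)+r(x,u)=|u-u^*(x)|^2\quad\text{for all }x,u. \tag{2}$$

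Fix a known constant $L\ge1$ and a compact convex operating region $K\subset\mathbb B$ containing the origin.

**Assumption 1.** There is a matrix $A$ such that, on $\mathbb B$,
$$|f(x)|\le L|x|,\quad |f(x)-Ax|\le L|x|^2,\quad |g(x)|\le L,\quad V^*(x)\ge |x|^2/L.$$
Moreover, $\max_KV^*\le c_*/4$, where $c_*:=\min\{V^*(x):\frac12\le|x|\le1\}$.

This is not a smallness condition. Rescaling $x$ and $u$ by a common factor preserves the form of (1). If $V^*$ is radially unbounded, any bounded operating region meets the last requirement after such a rescaling.

**Assumption 2.** The basis $\phi:\mathbb B\to\mathbb R^l$ is $C^2$ and vanishes at the origin together with its Jacobian. For $|\theta|\le1$, the Hessian of $\theta^\top\phi$ is bounded by $L$ and is $L$-Lipschitz. There is $\theta^*$ with $|\theta^*|\le1$ and
$$|\nabla V^*(x)-\nabla(\theta^{*\top}\phi)(x)|\le\nu|x|\quad\text{on }\mathbb B.$$

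The learner knows $g$ and $\phi$, but not $f$ or $A$. A *measurement* at a chosen $x\in\mathbb B$ returns a vector $\tilde f(x)$ with $|\tilde f(x)-f(x)|\le\nu|x|$. It may come from an experiment, a simulator or a model. No parametric form of $f$ is assumed. Given $\varepsilon\in(0,\frac12]$, the goal is to apply only inputs with $|u-u^*(x)|\le\varepsilon|x|$.

## 4. Data-Generating Critic

We use the following constants, which have not been optimized:
$$M=100L^3,\qquad \ell=\log_2\frac{nlM}{\varepsilon},\qquad B=Ml\ell,\qquad s=\frac{\sqrt\varepsilon}{B^2M^{21}},$$
$$\eta=Bs^3,\qquad \sigma=\frac{s^3}{M^{20}},\qquad \mu=B\sigma,\qquad \nu_0=\frac{\sigma}{nM^2}.$$

The critic starts with $n$ measurements. Let $\hat A$ have columns $\tilde f(\nu_0e_i)/\nu_0$, let $g_0=g(0)$, and let $\hat P$ be the stabilizing solution of
$$\hat A^\top \hat P+\hat P\hat A-\hat Pg_0g_0^\top \hat P+I=0.$$

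The recorded data $\mathcal D=\{(x_k,u_k,\psi_k)\}_{k=1}^N$ are initially empty. The regressors are
$$\psi_k=\frac{\partial\phi}{\partial x}(x_k)\big(\tilde f(x_k)+g(x_k)u_k\big).$$
The critic weight $\theta_c$ minimizes, over $|\theta|\le1$, the convex quadratic
$$\mathcal E(\theta)=|\theta|^2+\frac{|\nabla^2(\theta^\top\phi)(0)-2\hat P|_F^2}{\sigma^2}+\sum_{k=1}^N\frac{\big(\theta^\top\psi_k+r(x_k,u_k)\big)^2}{\sigma^2|x_k|^4}. \tag{3}$$
Up to normalization, the sum is the recorded-data error of [1], with $u_k$ in place of $u^*(x_k)$. The critic and the actor are
$$\hat V=\theta_c^\top\phi,\qquad \hat u=-\tfrac12g^\top\nabla\hat V.$$

Let $\Lambda=\frac12\nabla^2\mathcal E\succeq I$. The remaining uncertainty about $V^*$ is described by the functions
$$\mathcal P=\Big\{\pm\tfrac BL\,e_i^\top\Lambda^{-1/2}\phi:\ i=1,\dots,l\Big\}.$$

**Definition 1.** The *uncertainty index* is $a(0)=1$ and, for $x\ne0$,
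$$a(x)=\max_{p\in\mathcal P}\ \max\Big\{1,\ \frac{|p(x)|}{\eta|x|^2},\ \frac{s|\nabla p(x)|}{\eta|x|},\ \frac{s^2|\nabla^2p(x)|}{\eta}\Big\}.$$
A state is *trusted* if $a(x)<16$.

### 4.1. Search for an informative state

Let
$$\tau=\frac{\sigma}{M^2},\qquad\gamma=\frac{\tau}{2M^3},\qquad\rho=\frac\sigma M,\qquad d=\frac{\gamma\rho}{8M^2},\qquad\delta=M^{-8},$$
and define
$$T(x)=x-\tau\nabla\hat V(x),\qquad \mathcal W(x)=\big\{v:\ |v|\le M|x|,\ \nabla\hat V(x)^\top v\le-|x|^2/M^2\big\}.$$
A state $x$ is *anchored* if $x,T(x),T^2(x),\dots$ are all trusted. This is tested by iterating $T$ until an untrusted state or a state in $\rho\mathbb B$ appears.

Given an untrusted $\bar x\in K$, the search sets $y=0$, $z=\bar x$ and proceeds as follows.

1. **Track.** Bisect $[y,z]$, keeping $y$ anchored and $z$ unanchored, until $|y-z|\le d$. If $z$ is trusted, replace $(y,z)$ by $(T(y),T(z))$ and repeat Step 1.
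2. **Retreat.** Replace $y$ by $T(y)$ until $a(y)<4$.
3. **Select.** For each $p\in\mathcal P$, consider the points $y$ and $y\pm\delta s|y|e$ for two unit vectors $e$. One is parallel to $\nabla p(y)$, and the other is an eigenvector of $\nabla^2p(y)$ whose eigenvalue has largest modulus. Among all these choices, fix $p$ and the point $z$ with the largest value $p(z)$.
4. **Slide.** If $z$ is unanchored, go to Step 1. Otherwise set $y=z$ and let $v$ maximize $\nabla p(y)^\top v$ over $\mathcal W(y)$. If $\nabla p(y)^\top v<-\mu|y|^2$, **return** $y$. Otherwise set $z=y+\tau v$ and repeat Step 4.

Step 4 tries to carry a positive value of $p$ down to the origin. This is impossible, because $p$ vanishes there. Where the attempt is blocked, every velocity in $\mathcal W(y)$ changes $p$. The unknown closed-loop velocity is one of them, so a measurement there is informative. Steps 1 and 2 recover, without losing progress, when the slide heads into untrusted states.

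An *update from $\bar x$* runs the search, takes one measurement at the returned state $y$, records $x_{N+1}=y$, $u_{N+1}=\hat u(y)$ and $\psi_{N+1}$, and recomputes $\theta_c$ and $\Lambda$. The search itself takes no measurements.

**Theorem 1.** *Let Assumptions 1 and 2 hold with $\nu\le\nu_0$. Perform updates from any sequence of states in $K$, possibly chosen adaptively, each untrusted at the time of its update. Then:*

1. *Each update terminates after a number of operations polynomial in $n,m,l,L$ and $1/\varepsilon$.*
2. *There are at most $\bar N:=200\,l\log_2(100\,nlL^3/\varepsilon)$ updates.*
3. *At every stage, each $x\in\mathbb B$ with $a(x)\le16$ satisfies*
$$|\hat u(x)-u^*(x)|\le\varepsilon|x|,\qquad|\hat V(x)-V^*(x)|\le\varepsilon|x|^2.$$
*In particular, every recorded input satisfies $|u_k-u^*(x_k)|\le\varepsilon|x_k|$.*

To evaluate the optimal law at a state of $K$, one therefore updates from that state until it is trusted. The bound $\bar N$ covers all states ever presented. No richness level appears in the complexity or in the accuracy.

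**Remark 1.** The weights can also be learned offline. Suppose that $\xi_1,\dots,\xi_q\in K$ satisfy $\frac1q\sum_i\phi(\xi_i)\phi(\xi_i)^\top\succeq\omega^2I$. This condition concerns only the basis. Update until all $\xi_i$ are trusted. Part 3 then gives $|\theta_c-\theta^*|\le2\varepsilon/\omega$.

**Remark 2.** The number of updates is optimal in $l$ up to the logarithm. Take $n=m=1$, $g=1$ and $V^*=x^2+\sum_{i<l}\theta_i\phi_i$, where the $\phi_i$ are small bumps with disjoint supports away from the origin. The drift $f=V^{*\prime}/4-x^2/V^{*\prime}$ satisfies (2), and it depends on $\theta_i$ only on the $i$th support. For inverse-polynomially small $\varepsilon$, each support must be measured.

## 5. Actor-Critic Feedback System

The closed loop applies the actor while the uncertainty is small and updates the critic otherwise:
$$\begin{aligned}
&x\in K,\ a(x)\le16: &&\dot x=f(x)+g(x)\hat u(x), &&\mathcal D\text{ constant},\\
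&x\in K,\ a(x)\ge16: &&x^+=x, &&\mathcal D^+=\text{update from }x.
\end{aligned}\tag{4}$$
Each update, including its off-trajectory measurement, is modeled as instantaneous.

**Theorem 2.** *Under the hypotheses of Theorem 1, let $x(0,0)=x_0$ belong to a sublevel set $\{x\in\mathbb B:V^*(x)\le c\}$ contained in $K$. Let the initial data be empty or the result of earlier updates. Then every maximal solution of (4) exists for all $t\ge0$ and satisfies*
$$|x(t,j)|\le Le^{-t/(4L)}|x_0|,\qquad J\le\frac{V^*(x_0)}{1-\varepsilon^2}.$$
*If the data are kept between runs, there are at most $\bar N$ jumps over all runs together.*

The plant state converges to the origin itself, even when $\nu>0$. The cost bound includes the whole learning transient.

## 6. Example: Trajectory Data Are Not Enough

We now restrict measurements to states that the learner has reached. A *local-access learner* is a randomized Turing machine that is given $g,\phi,L,K$, the linearization at the origin, and an initial state $x_0$, which counts as visited. At any visited $x$, it may choose an input $u$, a step $h\in(0,1]$ and a number of bits of accuracy. It then receives $f(x)$ and $x+h(f(x)+g(x)u)$, with arbitrary errors within that accuracy. The returned point becomes visited if it lies in $\mathbb B$. Thus arbitrary probing inputs and resets to earlier states are allowed.

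**Theorem 3.** *From a 3-CNF formula with $q$ clauses one can construct, in polynomial time, $g,\phi,K,x_0$ and a vector field $f_0$, with $n=l=3q+1$ and with $m,L$ polynomial in $q$. If the formula is satisfiable, there is a drift $f$ such that:*

1. *Assumptions 1 and 2 hold with $\nu=0$, and $x_0$ is covered by Theorem 2.*
2. *Under every input, the solution from $x_0$ obeys $\dot x=f_0(x)+g(x)u$ and $|x|\ge|x_0|$ until it reaches a state that rounds to a satisfying assignment.*

*Moreover, unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time local-access learner visits a state with $|x|<|x_0|$, with probability at least $1/2$, on all these plants.*

## 7. Conclusions

A smooth basis that represents the optimal value function makes continuous-time nonlinear regulation tractable. The learner can generate both the demonstrations and the richness, using a number of measurements nearly linear in the number of weights. The freedom to choose where to measure is essential.

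The exponents in the running time and in the tolerance $\nu_0$ are large, and we make no claim of practical efficiency for these constants. Natural next steps are a rounding-error analysis, faster searches, and value functions that are not differentiable.

## Appendix A. Proof of Theorem 1

### A.1. Basic estimates and initialization

Write $V=\theta^{*\top}\phi$ and $f^*=f+gu^*$. The function $V$ is used only in the analysis. Both $V$ and $\hat V$ have Hessians bounded by $L$ and gradients bounded by $L|x|$. The assumptions and (2) give, on $\mathbb B$,
$$|\nabla V^*|\le2L|x|,\qquad |f^*|\le2L^3|x|,\qquad \nabla V^{*\top}f^*\le-|x|^2. \tag{5}$$
Hence $|\nabla V^*|\ge50|x|/M$. Also $|V-V^*|\le\nu|x|^2/2\le V^*/10$. It follows that
$$|x|^2/M\le V(x)\le M|x|^2,\qquad|\nabla V(x)|\ge2|x|/M. \tag{6}$$
The set $\Omega=\{x\in\mathbb B:V(x)\le0.8c_*\}$ lies in $\frac12\mathbb B$, and $V\le0.3c_*$ on $K$. For $x,x'\in\mathbb B$ with $x\neq0$ and $t<1$, Taylor's formula and (6) give
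$$|x'-x|\le t|x|\ \Longrightarrow\ \ln V(x')\le\ln V(x)+2M^2t. \tag{7}$$

**Lemma 1.** *The matrix $\hat P$ exists, and $|\nabla^2V(0)-2\hat P|_F\le\sigma$.*

*Proof.* Let $P=\frac12\nabla^2V(0)$, so that $P\succ0$ and $|P|\le L/2$. With $\Delta=\nabla V-\nabla V^*$, equation (2) gives
$$\nabla V^\top f-\tfrac14|g^\top\nabla V|^2+|x|^2=\Delta^\top f^*-\tfrac14|g^\top\Delta|^2.$$
The right side has modulus at most $3L^3\nu|x|^2$. Divide by $|x|^2$ and let $x\to0$ along rays to get
$$|A^\top P+PA-Pg_0g_0^\top P+I|\le3L^3\nu.$$
Since $|\hat A-A|\le2L\sqrt n\,\nu_0$, the matrix $Z=\hat A^\top P+P\hat A-Pg_0g_0^\top P+I$ satisfies $|Z|\le\zeta:=5L^3\sqrt n\,\nu_0\le\frac12$.

Thus $P$ is a positive definite solution of the Riccati equation for $(\hat A,g_0)$ with state weight $I-Z\succ0$. So this pair is stabilizable, $\hat P$ exists, and $x^\top Px$ is the optimal linear-quadratic cost for the weight $I-Z$. Comparing running costs gives $(1-\zeta)\hat P\preceq P\preceq(1+\zeta)\hat P$. Therefore $|P-\hat P|\le\zeta L$, and $|2P-2\hat P|_F\le10nL^4\nu_0\le\sigma$. ∎

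### A.2. Properties of the uncertainty index

Call the data *valid* if $N\le\bar N$ and $|\theta^{*\top}\psi_k+r(x_k,u_k)|\le\sigma|x_k|^2$ for all $k$. Empty data are valid. Sections A.2 and A.3 assume validity, and Section A.4 shows that updates preserve it.

Each $p\in\mathcal P$ has a weight vector $\theta$ with $\theta^\top\Lambda\theta=B^2/L^2$. By (3) and Assumption 2,
$$|\nabla^2p|\le B,\qquad\nabla^2p\text{ is }B\text{-Lipschitz},\qquad|\nabla^2p(0)|\le\mu. \tag{8}$$

**Lemma 2.** *The following hold for points of $\mathbb B$.*

(a) *If $a(x)\le16$, then $|\hat V-V|\le16\eta|x|^2$ and $|\nabla\hat V-\nabla V|\le16Bs^2|x|$ at $x$.*

(b) *If $|x|\le2\sigma$, then $a(x)=1$ and $|p(x)|\le2\mu|x|^2$ for all $p\in\mathcal P$.*

(c) *If $|x'-x|\le s|x|/4$, then $a(x)/2\le a(x')\le2a(x)$.*

(d) *If $|y|\le\frac12$ and $a(y)\ge2$, then Step 3 yields $p(z)\ge\delta^2\eta|y|^2/4$.*

*Proof.* (a) By validity and Lemma 1, $\mathcal E(\theta^*)\le N+2$. Since $\theta_c$ minimizes $\mathcal E\ge0$ over a convex set containing $\theta^*$,
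$$|\Lambda^{1/2}(\theta^*-\theta_c)|^2\le\mathcal E(\theta^*)-\mathcal E(\theta_c)\le N+2.$$
We have $l(N+2)\le202\,l^2\ell\le B^2/L^2$. So the vector $\frac LB\Lambda^{1/2}(\theta^*-\theta_c)$ has $1$-norm at most one. Hence $V-\hat V$ lies in the convex hull of $\mathcal P$, and (a) follows from Definition 1.

(b) By (8), $|\nabla^2p|\le\mu+2B\sigma=3\mu\le\eta$ on $2\sigma\mathbb B$. Integrate from the origin.

(c) Suppose $x\ne0$ and $|x'-x|\le ts|x|$ with $t=\frac12$. Expand $p$, $\nabla p$ and $\nabla^2p$ at $x$, using (8), $Bs^3=\eta$, $|x|\le1$ and $a(x)\ge1$. Each of
$$\frac{|p(x')|}{\eta|x|^2},\qquad\frac{s|\nabla p(x')|}{\eta|x|},\qquad\frac{s^2|\nabla^2p(x')|}{\eta}$$
is at most $(1+t+t^2/2+t^3/6)a(x)\le1.65\,a(x)$. Since $|x'|\ge(1-s/2)|x|$, we get $a(x')\le2a(x)$. Under the hypothesis of (c), this also applies with $x$ and $x'$ exchanged.

(d) For some $p$, one of the three nonconstant entries in Definition 1 is at least $2$. If it is the value, then $|p(y)|\ge2\eta|y|^2$. Otherwise put $h=\delta s|y|$, so that $Bh^3\le\delta^3\eta|y|^2$. In the gradient case,
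$$|p(y+he)-p(y-he)|\ge(4\delta-\delta^3/3)\eta|y|^2.$$
In the Hessian case,
$$|p(y+he)+p(y-he)-2p(y)|\ge(2\delta^2-\delta^3/3)\eta|y|^2.$$
In each case $|p|\ge\delta^2\eta|y|^2/4$ at a candidate point. The claim follows because $\mathcal P=-\mathcal P$. ∎

### A.3. Lyapunov-based analysis of the search

Let $x\in\Omega\setminus\{0\}$ be trusted. Lemma 2(a) gives $|\nabla\hat V(x)-\nabla V(x)|\le M^{-4}|x|$. With (6), this shows that $-\nabla\hat V(x)\in\mathcal W(x)$. For any $v\in\mathcal W(x)$, the point $x+\tau v$ is nonzero and lies in $\mathbb B$, and
$$V(x+\tau v)-V(x)\le\tau\big(-M^{-2}+M^{-3}+\tau LM^2/2\big)|x|^2\le-\frac{\tau|x|^2}{2M^2}. \tag{9}$$
Call such a move a *descent step*. It stays in $\Omega$, has length at most $\tau M|x|$, and lowers $\ln V$ by at least $\gamma$.

If $x\in\Omega$ and $|x|\le2\rho$, then (6), (9) and Lemma 2(b) show inductively that its orbit under $T$ stays in $2M\rho\mathbb B=2\sigma\mathbb B$. Hence
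$$\text{every unanchored }z\in\Omega\text{ satisfies }|z|>2\rho. \tag{10}$$
On $\Omega\setminus\rho\mathbb B$, the function $\ln V$ ranges in an interval of length $H:=\ln(M^2/\rho^2)$. So the anchoring test is correct on $\Omega$ and takes at most $H/\gamma+1$ steps.

**Lemma 3.** *The search terminates after polynomially many operations. It returns a trusted $y\in\Omega\setminus\{0\}$ such that, for some $p\in\mathcal P$,*
$$\nabla p(y)^\top v<-\mu|y|^2\quad\text{for all }v\in\mathcal W(y). \tag{11}$$

*Proof.* The first bisection takes place in $K\subset\Omega$. It ends with $V(y)\le0.3c_*$ and, by (10), with $|y|>\rho$. We follow $\ln V(y)$ from then on. The point $y$ is always anchored, hence trusted. We check at the end that all points examined lie in $\Omega$.

*Step 1.* If $z$ is trusted and unanchored, then $T(z)$ is unanchored, while $T(y)$ is anchored. Applying $T$ lowers $\ln V(y)$ by at least $\gamma$. Since $T$ is $2$-Lipschitz, the new pair is at distance at most $2d$, and $|y|>\rho$ by (10). By (7), the bisection that follows raises $\ln V(y)$ by at most $4M^2d/\rho=\gamma/2$. So each repetition lowers $\ln V(y)$ by at least $\gamma/2$. On exit $a(z)\ge16$, and Lemma 2(c) gives $a(y)\ge8$.

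*Step 2.* This step ends, since the orbit of $y$ enters $\rho\mathbb B$, where $a=1$. Say it moves from $y_0$ to $y_1$ in $k$ descent steps. By Lemma 2(c), $a\ge2$ throughout, so $|y|>2\sigma>\rho$. Since $a(y_1)<a(y_0)/2$, the same lemma gives $|y_1-y_0|>s|y_0|/4$. On the other hand,
$$|y_1-y_0|\le\big((1+\tau M)^k-1\big)|y_0|.$$
Thus $k\tau M\ge\ln(1+s/4)\ge s/5$, and $\ln V(y)$ falls by at least
$$k\gamma\ge\frac{s}{10M^4}. \tag{12}$$

*Steps 3 and 4.* Lemma 2(d) and (6) show that the selected pair satisfies
$$p(z)\ge\tfrac14M^{-16}\eta|y|^2\ge8M^3\mu|y|^2\ge4M^2\mu V(z).$$
If Step 4 does not return, then (8) and $B\tau M^2=\mu$ give
$$p(y+\tau v)\ge p(y)-2\tau\mu|y|^2.$$
Together with (9), this shows that $p-4M^2\mu V$ does not decrease during the slide. Therefore every $y$ assigned in Step 4 is nonzero and satisfies $p(y)\ge4M\mu|y|^2$. By Lemma 2(b), $|y|>2\sigma>\rho$.

*Accounting.* After each execution of Step 2, only two further moves remain to be accounted for. One is the move to the point selected in Step 3. The other is the first bisection on returning to Step 1. Each has relative length at most $\delta s$. By (7) and (12), together they raise $\ln V(y)$ by at most
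$$4M^2\delta s=4s/M^6\le k\gamma/2.$$
Consequently, once $y$ has made $i$ descent steps in total, $\ln V(y)$ has fallen by at least $i\gamma/2$.

In particular, $V(y)\le0.3c_*$ throughout. Every candidate point and bisection point is within relative distance $\delta s$ of a value of $y$, so it lies in $\Omega$ by (7). The anchoring tests stay in $\Omega$ by (9). By induction along the run, all the estimates above apply.

Since $|y|>\rho$, there are at most $2H/\gamma$ descent steps of $y$. Every cycle of the procedure contains one, so the search terminates. Its only exit is in Step 4, which gives (11).

Each bisection takes $O(\log(1/d))$ anchoring tests. The search therefore evaluates $a$ and $T$ at most $O\big((H/\gamma)^2\log(1/d)\big)$ times. Each evaluation, each selection in Step 3, and each maximization over the intersection $\mathcal W(y)$ of a ball and a half-space has polynomial cost. ∎

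### A.4. Each measurement is accurate and informative

If $a(x)\le16$, Lemma 2(a) and Assumption 2 give
$$|\nabla\hat V(x)-\nabla V^*(x)|\le17Bs^2|x|,\qquad|\hat u(x)-u^*(x)|\le9LBs^2|x|. \tag{13}$$
Since $9LBs^2\le\varepsilon$ and $16\eta+\nu\le\varepsilon$, part 3 of the theorem holds whenever the data are valid.

Let $y$ be returned by the search. Put $u=\hat u(y)$, $v=\tilde f(y)+g(y)u$ and $\psi=\frac{\partial\phi}{\partial x}(y)v$. By (13), $|v-f^*(y)|\le M^{-2}|y|$. With (5), this gives $|v|\le M|y|$ and
$$\nabla\hat V(y)^\top v\le\big(-1+2LM^{-2}+17MBs^2\big)|y|^2\le-|y|^2/2.$$
So $v\in\mathcal W(y)$.

*Accuracy.* By (2),
$$\theta^{*\top}\psi+r(y,u)=|u-u^*(y)|^2+\nabla V^{*\top}(\tilde f-f)+(\nabla V-\nabla V^*)^\top v.$$
Using (13) and $B^2s\le M^{-21}$, we obtain
$$|\theta^{*\top}\psi+r(y,u)|\le\big(81L^2B^2s^4+2M\nu\big)|y|^2\le(0.81+0.02)\,\sigma|y|^2.$$
Thus the new sample satisfies the inequality required for validity.

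*Information.* By (11),
$$\tfrac BL|\Lambda^{-1/2}\psi|\ge|\nabla p(y)^\top v|>B\sigma|y|^2.$$
The update adds $\psi\psi^\top/(\sigma^2|y|^4)$ to $\Lambda$. It therefore multiplies $\det\Lambda$ by
$$1+\frac{|\Lambda^{-1/2}\psi|^2}{\sigma^2|y|^4}\ge2.$$
Initially $\det\Lambda\ge1$, so after this update $\det\Lambda\ge2^{N+1}$.

Every regressor satisfies $|\psi_k|\le LM|x_k|^2$, and $(N+1)L^2\le B^2$. Hence the updated matrix satisfies
$$|\Lambda|\le\frac{1+nL^2+B^2M^2}{\sigma^2}\le\frac{nB^{14}M^{169}}{\varepsilon^3}\le2^{200\ell},$$
where we used $\log_2B\le2\ell$. It follows that $N+1\le200\,l\ell=\bar N$, so the new data are valid. By induction, the data are always valid, and all three parts of the theorem follow. ∎

## Appendix B. Proof of Theorem 2

Jumps leave $x$ unchanged, and Theorem 1 bounds their total number by $\bar N$. During flows, (2) and part 3 of Theorem 1 give
$$\dot V^*=-r(x,\hat u)+|\hat u-u^*|^2\le-(1-\varepsilon^2)\,r(x,\hat u). \tag{14}$$
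So the compact sublevel set containing $x_0$ is invariant.

For fixed data, the flow map is locally Lipschitz, and $a$ is continuous by Lemma 2(b). A solution can therefore flow where $a<16$ and jump where $a\ge16$. Since it is bounded and jumps finitely often, a maximal solution exists for all $t\ge0$.

Integrating (14) gives the cost bound. By Assumption 1 and (5), $|x|^2/L\le V^*\le L|x|^2$. So (14) also gives $\dot V^*\le-V^*/(2L)$, and the exponential estimate follows. ∎

## Appendix C. Proof of Theorem 3

### C.1. An identity shared by all satisfying assignments

Number the $3q$ literal occurrences of the formula. Call $\{i,j\}$ a *conflict* if the two literals are complementary. We may assume that there is at least one conflict. If the formula is satisfiable, choose one true literal in each clause, and let $w\in\{0,1\}^{3q}$ indicate the choices. Then $\mathbf 1_C^\top w=1$ for every clause $C$, and $w_iw_j=0$ for every conflict.

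For $\xi\in\mathbb R^{3q}$ and each conflict, put
$$t_{ij}=\max(\xi_i,0)\max(\xi_j,0),\qquad c_{ij}=\xi_je_i-\xi_ie_j,\qquad b_{ij}=\xi_j^2e_i+\xi_i^2e_j.$$
Then $c_{ij}^\top\xi=0$ and $(c_{ij}^\top w)^2=b_{ij}^\top w$. Hence
$$\big(c_{ij}^\top(\xi-w)\big)^2+b_{ij}^\top(\xi-w)=\xi_i\xi_j(\xi_i+\xi_j).$$
Let $G(\xi)$ have the columns $t_{ij}c_{ij}$, and define
$$b(\xi)=\sum_C(\mathbf 1_C^\top\xi-1)\mathbf 1_C+\sum t_{ij}^2b_{ij},\qquad\kappa(\xi)=\sum_C(\mathbf 1_C^\top\xi-1)^2+\sum t_{ij}^3(\xi_i+\xi_j),$$
where the unlabeled sums run over conflicts. None of $G$, $b$, $\kappa$ depends on $w$, all terms of $\kappa$ are nonnegative, and
$$|G^\top(\xi-w)|^2+b^\top(\xi-w)=\kappa. \tag{15}$$

*Rounding* $\xi$ means selecting the literal with the largest coordinate in each clause. Let $\kappa_0=2^{-13}$. If $\kappa(\xi)<\kappa_0$, every selected coordinate exceeds $1/4$. A conflict between two selected literals would then contribute more than $\kappa_0$ to $\kappa$. So rounding yields a satisfying assignment.

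### C.2. The plant

Write $x=(y,z)\in\mathbb R^{3q}\times\mathbb R$. Fix a smooth, efficiently computable $\chi:\mathbb R\to[0,1]$ that equals $0$ for $z\le1/16$ and $1$ for $z\ge1/10$. Let $\alpha=c_0/q$ for a small rational absolute constant $c_0>0$, and put $\xi=y/\alpha$. Set $K=\frac15\mathbb B$, $x_0=(0,\frac18)$, and
$$\phi=\big(2|x|^2,\ \chi(z)y\big),\qquad\lambda=\frac{|x|}{\sqrt{\max(\kappa,\kappa_0)}},\qquad g=\begin{pmatrix}\lambda G/\alpha\\0\end{pmatrix},\qquad f_0=\begin{pmatrix}-\lambda^2b/(2\alpha)\\0\end{pmatrix}.$$
These objects are computed from the formula alone.

Let $\theta^*=(\frac12,-2\alpha w)$, so that
$$V=\theta^{*\top}\phi=|x|^2-2\alpha\chi(z)w^\top y.$$
For small $c_0$ we have $|\theta^*|\le1$, $0.9|x|^2\le V\le1.1|x|^2$ everywhere, and $|\nabla V|\ge|x|$ on $\mathbb B$. A critical point of $V$ must have $y=\alpha\chi w$ and $z=\alpha^2\chi\chi'q$. It therefore lies in $\mathbb B$, and so it is the origin. Define
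$$R=\nabla V^\top f_0-\tfrac14|g^\top\nabla V|^2+|x|^2,\qquad f=f_0-\frac{R\,\nabla V}{|\nabla V|^2},\qquad f(0)=0.$$

The function $R/|x|^2$ is locally Lipschitz and equals $1+O(|x|)$, and $V=|x|^2$ on $\frac1{16}\mathbb B$. Hence $f$ is locally Lipschitz and $f(x)=-x/2+O(|x|^2)$. On $\mathbb B$, all the bounds in Assumptions 1 and 2 are polynomial in $q$, uniformly in $w$.

By construction, $V$ satisfies (2). It is positive definite and radially unbounded. Integrating (2) shows that its feedback is globally stabilizing with cost $V$, and that no stabilizing feedback costs less. So $V^*=V$. The bounds $0.9|x|^2\le V\le1.1|x|^2$ give the conditions on $K$ and $x_0$. This proves part 1.

On the plane $z=\frac18$ we have $\nabla_yV=2\alpha(\xi-w)$, so (15) gives $R=|x|^2-\lambda^2\kappa$. This vanishes wherever $\kappa\ge\kappa_0$, and there $f=f_0$. Both $f_0$ and $g$ have zero last row. A solution from $x_0$ therefore stays in the plane, where $|x|\ge|x_0|$, as long as $\kappa\ge\kappa_0$. This proves part 2.

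### C.3. The reduction

Suppose that a polynomial-time local-access learner succeeds on all these plants. Given a formula, run it for its polynomial time bound with the linearization $(-I/2,0)$. Answer its requests using $f_0$, keeping $z=\frac18$ exact. Round every visited state, and accept if one of them yields a satisfying assignment.

An unsatisfiable formula is never accepted. For a satisfiable formula, all visited states before acceptance have $\kappa\ge\kappa_0$, so the answers are legitimate answers for the plant $f$. Every state returned from such a state lies in the plane and has $|x|\ge|x_0|$. The learner can therefore succeed only after the reduction has accepted. Hence the reduction accepts with probability at least $1/2$, which places 3-SAT in RP. ∎
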